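\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pp}[thm]{Proposition}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\title{Best responses of quasisupermodular games\\ and valuations on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The maximizers of a quasisupermodular, upper chain subcomplete function from a complete lattice to a chain form a nonempty subcomplete sublattice. We ask for which complete lattices $L$ the converse holds in all finite powers of $L$. Suppose that $L$ is weakly atomic (e.g., finite), complemented, a subcomplete sublattice of a cube, or an order interval of a Dedekind complete vector lattice. Then the converse holds exactly when $L$ carries a strictly increasing, order continuous real valuation. For a finite lattice this means modularity, and for a Boolean algebra it means being a measure algebra. For arbitrary $L$, such a valuation is sufficient but not necessary. On strategy lattices with such valuations, every quasisupermodular game with upper chain subcomplete payoffs has the best responses of a supermodular game. This fails on a lattice with eleven elements.
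\end{abstract}
{\small\textbf{\textit{Keywords---}} Quasisupermodular games, best response, modular lattice, measure algebra}

\section{Introduction}
Equilibria of games with strategic complementarities are usually found in two steps. One first shows that the best response correspondences are increasing and that their values are nonempty subcomplete sublattices. One then applies Zhou's fixed point theorem \cite{Zho}.

For supermodular payoffs, the first step goes back to Topkis (see \cite{Top}) and to Milgrom and Roberts \cite{MR}. Milgrom and Shannon \cite{MS} replace supermodularity by quasisupermodularity, which makes sense for payoffs in any chain. Yu \cite[Theorem 5.4]{Yu} proves that the maximizers of a quasisupermodular, upper chain subcomplete function on a complete lattice form a nonempty subcomplete sublattice. No topology and no real numbers occur in this statement. Kukushkin \cite{Kuk23} gives further conditions for the existence of optima, and Che, Kim and Kojima \cite{CKK} weaken the lattice hypothesis.

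We ask whether the first step loses information. \emph{Is every nonempty subcomplete sublattice the set of maximizers of such a function?} Since a player may take several decisions of the same kind, we ask this for all finite powers of a complete lattice $L$.

Although the question is ordinal, the answer is numerical. Call a strictly increasing, order continuous function $v:L\to\R$ a \emph{gauge} if $v(x)+v(y)=v(x\wedge y)+v(x\vee y)$ for all $x,y$. Our main result, Theorem \ref{thm:main}, shows that the answer is positive when $L$ has a gauge. It also shows that a gauge is necessary when $L$ is a product of weakly atomic lattices, subcomplete sublattices of cubes, complemented lattices and order intervals of Dedekind complete vector lattices. Thus, for a finite lattice the answer is positive exactly when it is modular. For a complete Boolean algebra, it is positive exactly when the algebra carries a strictly positive, finite, countably additive measure. Some restriction on $L$ is unavoidable, even among distributive lattices (Example \ref{eg:exotic}). For arbitrary $L$ we obtain a reduction (Corollary \ref{cor:diag}) and necessary conditions (Section \ref{sec:length}), but no intrinsic characterization.

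This tells when quasisupermodular games with upper chain subcomplete payoffs behave like supermodular games. If the strategy lattices have gauges, then both classes have the same best response correspondences, namely all those allowed by Zhou's theorem (Theorem \ref{thm:game}). On a finite nonmodular lattice the two classes can differ (Example \ref{eg:eleven}).

Earlier converse results in this theory characterize preferences, whereas ours characterize strategy lattices. Examples are \cite[Theorem 4]{MS}, \cite{Kuk09} and, for choice under uncertainty, \cite{Whi}. The closest work we know is by Chambers and Echenique \cite{CE}. They show that an \emph{increasing} quasisupermodular function on a \emph{finite} lattice is ordinally equivalent to a supermodular one. We assume neither monotonicity nor finiteness, but we preserve only the maximizers. It is also classical that every nonempty sublattice of a finite Boolean lattice is the set of minimizers of a submodular function (see \cite{Fuj} for this theory). Our sufficiency proof is a penalty construction of the same kind. The main novelty is the necessity, whose proof uses theorems of Villegas \cite{Vil} and Iwamura \cite{Iwa}.

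Section \ref{sec:def} fixes the terminology. Section \ref{sec:diag} reduces the question to diagonals and proves sufficiency. Section \ref{sec:length} turns a function maximized on the diagonal into an ordinal length of intervals. Section \ref{sec:gauge} constructs gauges from this length, and Section \ref{sec:game} treats games.

\section{Attainable sublattices}\label{sec:def}
Let $L$ be a nonempty complete lattice, with least element $0$ and largest element $1$. A subset of $L$ is \emph{subcomplete} (resp.\ \emph{chain-subcomplete}) if it contains the supremum and the infimum in $L$ of each of its nonempty subsets (resp.\ nonempty chains).

Let $f$ be a function from $L$ to a chain $C$. It is \emph{quasisupermodular} if for all $x,y\in L$,
\[f(x)\ge f(x\wedge y)\Rightarrow f(x\vee y)\ge f(y),\qquad f(x)> f(x\wedge y)\Rightarrow f(x\vee y)> f(y).\]
It is \emph{upper chain subcomplete} if $\{x:f(x)\ge c\}$ is chain-subcomplete for each $c\in C$. Both properties are unchanged when the order of $L$ is reversed. A real function is \emph{supermodular} if $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$ for all $x,y$. It is a \emph{valuation} if equality always holds.

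\begin{df}
A function from $L$ to a chain is \emph{admissible} if it is quasisupermodular and upper chain subcomplete. A subset of $L$ is \emph{attainable} if it equals $\argmax f$ for an admissible function $f$ with values in some chain.
\end{df}

\begin{ft}[{\cite[Theorem 5.4]{Yu}}]\label{ft:Yu}
An attainable set is a nonempty subcomplete sublattice.
\end{ft}

\begin{ft}[Iwamura, Markowsky; see \cite{Mar}]\label{ft:dir}
A chain-subcomplete subset of $L$ contains the supremum of each of its nonempty up-directed subsets, and the infimum of each of its nonempty down-directed subsets.
\end{ft}

\begin{df}
An increasing function $v:L\to\R$ is \emph{order continuous} if it preserves suprema and infima of nonempty chains. A \emph{gauge} is an order continuous valuation $v$ such that $x<y$ implies $v(x)<v(y)$.
\end{df}

The sum of the coordinates is a gauge on a compact sublattice of $\R^k$. The height is a gauge on a finite modular lattice. The expectation is a gauge on the lattice of $[0,1]$-valued random variables modulo null sets.

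\begin{rk}\label{rk:sum}
Let $v_1,v_2,\dots:L\to[0,1]$ be increasing, order continuous valuations. If for any $x<y$ there is $j$ with $v_j(x)<v_j(y)$, then $\sum_j2^{-j}v_j$ is a gauge. In particular, a countable product of lattices with gauges has a gauge.
\end{rk}

\section{The diagonal}\label{sec:diag}
This section shows that the diagonal of $L^2$ controls all subcomplete sublattices of $L$, even when they depend on a parameter.

Let $T$ be a poset. A \emph{Zhou correspondence} $R:T\to2^L$ has nonempty subcomplete values and is increasing in the following sense: if $t\le t'$, $k\in R(t)$ and $k'\in R(t')$, then $k\wedge k'\in R(t)$ and $k\vee k'\in R(t')$. A function $g:L\times T\to C$ has the \emph{single crossing property} if for $y\le x$ and $t\le t'$, the inequality $g(x,t)\ge g(y,t)$ implies $g(x,t')\ge g(y,t')$, and likewise with strict inequalities. A real function $g$ has \emph{increasing differences} if $g(x,t)-g(y,t)$ is increasing in $t$ whenever $y\le x$.

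\begin{df}
A \emph{matching function} for $L$ is an admissible function on $L^2$ whose set of maximizers is the diagonal $\{(x,x):x\in L\}$.
\end{df}

A matching function for $L$ restricts to one for each nonempty subcomplete sublattice of $L$. The next proof adapts Topkis's argument that partial maximization preserves supermodularity \cite[Theorem 2.7.6]{Top}.

\begin{pp}\label{pp:diag}
Let $F$ be a matching function for $L$, and let $R:T\to2^L$ be a Zhou correspondence. Then
\[g(x,t):=\max_{k\in R(t)}F(x,k)\]
is well defined and has the single crossing property. Each $g(\cdot,t)$ is admissible, and its set of maximizers is $R(t)$. If $F$ is real and supermodular, then each $g(\cdot,t)$ is supermodular and $g$ has increasing differences.
\end{pp}
\begin{proof}
The function $F(x,\cdot)$ is admissible on the complete lattice $R(t)$. By Fact \ref{ft:Yu}, it has a largest maximizer $k(x,t)$ there. One has $g(x,t)=\max F$ exactly when $x\in R(t)$.

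Take $x,y\in L$ and $t\le t'$. Put $z=(x,k(x,t))$ and $z'=(y,k(y,t'))$, so that $F(z)=g(x,t)$ and $F(z')=g(y,t')$. As $R$ is increasing,
\[F(z\wedge z')\le g(x\wedge y,t),\qquad F(z\vee z')\le g(x\vee y,t').\]
Hence $g(x,t)\ge g(x\wedge y,t)$ implies $g(x\vee y,t')\ge g(y,t')$, and likewise with strict inequalities. The case $t=t'$ is quasisupermodularity, and the case $y\le x$ is single crossing. If $F$ is supermodular, then
\[g(x,t)+g(y,t')\le g(x\wedge y,t)+g(x\vee y,t'),\]
and the same two cases give the last assertion.

Now let $t=t'$ and $x\le y$. Then $F(z)\ge F(z\wedge z')$, so $F(z\vee z')\ge F(z')$. Thus $k(x,t)\vee k(y,t)$ maximizes $F(y,\cdot)$ on $R(t)$, which gives $k(x,t)\le k(y,t)$. Consequently, if $X$ is a nonempty chain on which $g(\cdot,t)\ge c$, then $\{(x,k(x,t)):x\in X\}$ is a chain on which $F\ge c$. Its supremum is $(\sup X,k)$ for some $k\in R(t)$. Therefore $g(\sup X,t)\ge c$. Dually, $g(\inf X,t)\ge c$.
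\end{proof}

Taking $T$ to be a point, we get the following reduction.

\begin{cor}\label{cor:diag}
All nonempty subcomplete sublattices of all finite powers of $L$ are attainable if and only if every finite power of $L$ has a matching function.
\end{cor}

A gauge $v$ defines the metric $\rho(x,y)=v(x\vee y)-v(x\wedge y)$ \cite[Ch.~X]{Bir}. The submodularity of $\rho$ is known for finite modular lattices (see \cite{Hir}), and we include the short proof in general.

\begin{pp}\label{pp:metric}
If $L$ has a gauge, then $-\rho$ is a supermodular matching function for $L$.
\end{pp}
\begin{proof}
One has
\[\rho(x,y)=2v(x\vee y)-v(x)-v(y)=v(x)+v(y)-2v(x\wedge y).\]
Since $(x\vee y)\wedge(x'\vee y')\ge(x\wedge x')\vee(y\wedge y')$ and $v$ is an increasing valuation, the function $-v(x\vee y)$ is supermodular on $L^2$. Hence so is $-\rho$. Along a nonempty chain in $L^2$ directed upward, the first expression for $\rho$ converges to its value at the supremum. Along a chain directed downward, the second converges to its value at the infimum. So $-\rho$ is upper chain subcomplete.
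\end{proof}

\section{Ordinal length}\label{sec:length}
We now find what a matching function forces on the lattice.

Identify an interval $[x,y]$ of $L$, where $x\le y$, with the point $(x,y)\in L^2$. Thus meets, joins and chains of intervals refer to the order of $L^2$. An interval is \emph{degenerate} if $x=y$. Two intervals of the form $[x\wedge y,x]$ and $[y,x\vee y]$ are called \emph{transposed}.

Let $F$ be a matching function for $L$ with values in $C$. The associated \emph{length} $d[x,y]$ is $F(x,y)$, viewed in $C$ with the order \emph{reversed}. All degenerate intervals have the same length, and every other interval is longer. Admissibility gives two properties.
\begin{itemize}
\item[(Q)] For intervals $z,z'$, the inequality $d(z)\le d(z\wedge z')$ implies $d(z\vee z')\le d(z')$, and likewise with strict inequalities.
\item[(S)] For each $c$, the intervals of length at most $c$ form a chain-subcomplete subset of $L^2$.
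\end{itemize}

\begin{lm}\label{lm:length}
A proper subinterval of an interval is strictly shorter. Transposed intervals have the same length.
\end{lm}
\begin{proof}
Let $z$ be an interval and $k$ a degenerate interval. Applying (Q) to $(k,z)$, we get $d(z\vee k)\le d(z)$, strictly if $z\wedge k$ is nondegenerate. Now apply (Q) to $(z,k)$. If $d(z)<d(z\wedge k)$, then $d(z\vee k)<d(k)$, which is impossible. If $d(z)=d(z\wedge k)$, then $z\vee k$ is degenerate. So $d(z\wedge k)\le d(z)$, strictly if $z\vee k$ is nondegenerate.

For $x\le u\le y$, take $z=[x,y]$ and $k=[u,u]$. Then $z\vee k=[u,y]$ and $z\wedge k=[x,u]$, which proves the first assertion. The second follows from
\[[x\wedge y,x]\vee[y,y]=[y,x\vee y],\qquad [y,x\vee y]\wedge[x,x]=[x\wedge y,x].\qedhere\]
\end{proof}

\begin{pp}\label{pp:mod}
If $L$ has a matching function, then $L$ is modular. Moreover, for every $y\in L$ and every nonempty chain $X\subset L$,
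\begin{equation}\label{eq:cont}
y\wedge\sup X=\sup_{x\in X}(y\wedge x),\qquad y\vee\inf X=\inf_{x\in X}(y\vee x).
\end{equation}
\end{pp}
\begin{proof}
Let $a\le b$ and $c$ satisfy $a\wedge c=b\wedge c$ and $a\vee c=b\vee c$. By Lemma \ref{lm:length},
\[d[a,a\vee c]=d[a\wedge c,c]=d[b\wedge c,c]=d[b,a\vee c],\]
and hence $a=b$. So $L$ contains no pentagon, i.e., it is modular.

Put $s=\sup X$. For the first identity in \eqref{eq:cont}, we may replace $y$ by $y\wedge s$ and assume $y\le s$. Put $w=\sup_{x\in X}(y\wedge x)\le y$. For every $x\in X$, one has $d[y\wedge x,x]=d[y,x\vee y]\le d[y,s]$. By (S), $d[w,s]\le d[y,s]$. Lemma \ref{lm:length} gives $w=y$. The second identity is dual.
\end{proof}

For the rest of this section, assume that $L^2$ has a matching function, with length $d$. The intervals of $L^2$ are the products $I\times J$ of intervals of $L$. Since $I\times[0,0]$ and $I\times[u,u]$ are transposed, the values
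\[d_1(I):=d(I\times[u,u]),\qquad d_2(J):=d([u,u]\times J)\]
do not depend on $u\in L$. Both $d_1$ and $d_2$ are lengths associated with matching functions for $L$.

A \emph{stack} is a set of nondegenerate intervals such that, for any two of them, the top of one is at most the bottom of the other. Using one factor of $L^2$ as a ruler for the other, we get an Archimedean property.

\begin{lm}\label{lm:arch}
Let $J$ be a nondegenerate interval of $L$. Then every stack of intervals $I$ with $d_1(I)\ge d_2(J)$ is finite. The same holds with $d_1$ and $d_2$ exchanged.
\end{lm}
\begin{proof}
A stack is linearly ordered, so an infinite one contains a strictly monotone sequence. By duality, we may assume that the sequence is increasing. Let $x_1<x_2<\cdots$ be the bottoms of its members, and let $s=\sup_nx_n$. Then $d_1[x_n,x_{n+1}]\ge d_2(J)$ for all $n$. Write $J=[a,b]$, and put
\[z=[x_1,x_{n+1}]\times[b,b],\qquad z'=[x_n,x_n]\times J.\]
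Then $z\wedge z'=[x_1,x_n]\times J$ and $z\vee z'=[x_n,x_{n+1}]\times[b,b]$. As $d(z\vee z')\ge d(z')$, the strict part of (Q) gives
\[d([x_1,x_n]\times J)\le d(z)\le d([x_1,s]\times[b,b]).\]
By (S), one has $d([x_1,s]\times J)\le d([x_1,s]\times[b,b])$. This contradicts Lemma \ref{lm:length}. The last assertion follows by exchanging the two factors.
\end{proof}

\begin{cor}\label{cor:long}
There are $c_1,c_2,\dots$ in the codomain of $d$ with the following properties, where an interval $I$ of $L$ is called \emph{$m$-long} if $d_1(I)>c_m$.
\begin{enumerate}
\item A nondegenerate interval is $m$-long for all large $m$, and a degenerate one is never $m$-long.
\item For each $m$, every stack of $m$-long intervals is finite.
\end{enumerate}
In particular, every stack in $L$ is countable.
\end{cor}
\begin{proof}
If all stacks are finite, let every $c_m$ be the length of the degenerate intervals. Otherwise, take distinct members $J_1,J_2,\dots$ of a stack and put $c_m=d_2(J_m)$. The first assertion of Lemma \ref{lm:arch} gives 2, and the second gives 1.
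\end{proof}

\section{Existence of a gauge}\label{sec:gauge}
This section proves the main result. An interval with exactly two elements is called \emph{prime}. A lattice is \emph{weakly atomic} if every nondegenerate interval contains a prime one, as in finite lattices and algebraic lattices. It is \emph{complemented} if for every $x$ there is $y$ with $x\wedge y=0$ and $x\vee y=1$.

\begin{df}\label{df:standard}
A complete lattice is \emph{standard} if it is a (possibly infinite) product of complete lattices, each of which is
\begin{itemize}
\item[(a)] weakly atomic, or
\item[(b)] a subcomplete sublattice of a cube $[0,1]^\Lambda$, for some set $\Lambda$, or
\item[(c)] complemented, or
\item[(d)] an order interval of a Dedekind complete vector lattice.
\end{itemize}
\end{df}

\begin{thm}\label{thm:main}
For a complete lattice $L$, each of the following conditions implies the next.
\begin{enumerate}
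\item\label{it:gauge} $L$ has a gauge.
\item\label{it:super} For every $n$, each nonempty subcomplete sublattice of $L^n$ is the set of maximizers of a real supermodular, upper chain subcomplete function.
\item\label{it:all} For every $n$, each nonempty subcomplete sublattice of $L^n$ is attainable.
\item\label{it:four} The sublattice $\{(x,y,x,y):x,y\in L\}$ of $L^4$ is attainable, i.e., $L^2$ has a matching function.
\end{enumerate}
If $L$ is standard, then the four conditions are equivalent.
\end{thm}

In Lemmas \ref{lm:atomic}, \ref{lm:cube}, \ref{lm:boole} and \ref{lm:compl}, we assume that $L$ satisfies Condition \ref{it:four}. This condition passes to nonempty subcomplete sublattices. We use the length $d_1$ and the terminology of Corollary \ref{cor:long}. The first lemma extends the classical counting of prime intervals in modular lattices of finite length (see \cite[Ch.~X]{Bir}).

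\begin{lm}\label{lm:atomic}
If $L$ is weakly atomic, then it has a gauge.
\end{lm}
\begin{proof}
By Proposition \ref{pp:mod}, $L$ is modular. So $u\mapsto u\vee y$ is an isomorphism from $[x\wedge y,x]$ onto $[y,x\vee y]$, which sends each subinterval to a transposed one. Let $\pi$ be a class of prime intervals for the equivalence relation generated by transposition. Let $n[x,y]$ be the supremum of the sizes of the finite stacks of members of $\pi$ contained in $[x,y]$. Then $n$ takes the same value on transposed intervals.

We claim that $n[x,z]=n[x,y]+n[y,z]$ for $x\le y\le z$. The inequality $\ge$ is clear. Let $[p,q]\in\pi$ lie in $[x,z]$. By modularity, $p\wedge y<q\wedge y$ or $p\vee y<q\vee y$. As $[p,q]$ is prime, it is transposed to $[p\wedge y,q\wedge y]\subset[x,y]$ in the first case, and to $[p\vee y,q\vee y]\subset[y,z]$ in the second. Thus a stack in $[x,z]$ splits into two parts, which are carried to stacks in $[x,y]$ and in $[y,z]$. This proves the claim.

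Suppose $n[0,1]=\infty$. Pick $[p,q]\in\pi$. By the claim, $n[0,p]$ or $n[q,1]$ is infinite. Repeating the argument inside that interval, we get an infinite stack in $\pi$. Its members all have the same length, which contradicts Corollary \ref{cor:long}. Therefore $v_\pi(x):=n[0,x]$ is a bounded, increasing, integer-valued valuation.

We check order continuity. Let $X$ be a nonempty chain, and let $x_0$ maximize $v_\pi$ on $X$. Suppose that some $[p,q]\in\pi$ lies in $[x_0,\sup X]$. By \eqref{eq:cont}, there is $x\ge x_0$ in $X$ with $q\wedge x\not\le p$. Then $[p\wedge x,q\wedge x]$ is a member of $\pi$ contained in $[x_0,x]$, against the choice of $x_0$. Hence $v_\pi(\sup X)=v_\pi(x_0)$. Infima are treated dually.

Finally, fix a maximal chain $\Gamma$ of $L$. It is subcomplete and contains $0$ and $1$. By order continuity, $\Gamma$ has a largest element $p$ with $v_\pi(p)=0$ and a least element $q$ with $v_\pi(q)\ge1$. By maximality of $\Gamma$, the interval $[p,q]$ is prime, and so it belongs to $\pi$. The intervals obtained from the various classes form a stack. Hence there are only countably many classes. By weak atomicity, Remark \ref{rk:sum} applies to the valuations $v_\pi/v_\pi(1)$.
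\end{proof}

\begin{lm}\label{lm:cube}
If $L$ is a subcomplete sublattice of $[0,1]^\Lambda$, then it has a gauge.
\end{lm}
\begin{proof}
By Remark \ref{rk:sum}, it suffices to find a countable set $\Lambda_0\subset\Lambda$ such that any $x<y$ in $L$ differ on $\Lambda_0$. The limit of a convergent net in the cube is its limit inferior. So $L$ is closed, hence compact.

A \emph{box} around $p\in L$ is a set
\[V=\{x\in L:|x_i-p_i|\le\varepsilon\text{ for all }i\in\Phi\},\]
where $\varepsilon>0$ and $\Phi\subset\Lambda$ is finite. It has a least element $l_V$ and a largest element $u_V$. The elements $u_V$ form a down-directed set with infimum $p$.

Fix $m$ and $p$. Suppose that $[p,u_V]$ is $m$-long for every box $V$ around $p$. By (S) and Fact \ref{ft:dir}, every such $V$ contains another box $W$ around $p$ for which $[u_W,u_V]$ is $m$-long. Iterating, we get an infinite stack of $m$-long intervals, which is impossible. Together with the dual argument, this gives a box $V$ around $p$ such that neither $[l_V,p]$ nor $[p,u_V]$ is $m$-long.

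For each $m$, cover $L$ by finitely many such boxes. Let $\Lambda_0$ be the countable set of coordinates used in these covers. Suppose that $x<y$ agree on $\Lambda_0$. Choose $i\in\Lambda$ and $r$ with $x_i<r<y_i$. Let $a$ be the least element of $[x,y]$ with $a_i\ge r$, and let $b$ be the largest with $b_i\le r$. Then $x<a$ and $b<y$. Choose $m$ such that $[x,a]$ and $[b,y]$ are $m$-long.

Some box $V$ of the $m$-th cover, with center $p$, contains $x$ and hence also $y$. Put $z=x\vee(p\wedge y)=(x\vee p)\wedge y$. Then $[x,z]$ is transposed to $[x\wedge p,y\wedge p]\subset[l_V,p]$, and $[z,y]$ is transposed to $[x\vee p,y\vee p]\subset[p,u_V]$. So neither $[x,z]$ nor $[z,y]$ is $m$-long. But $z\ge a$ or $z\le b$, a contradiction.
\end{proof}

On a Boolean algebra, a length turns out to be a qualitative probability in the sense of de Finetti. We state Villegas's theorem for abstract $\sigma$-algebras; the Loomis--Sikorski representation reduces this to $\sigma$-algebras of sets.

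\begin{ft}[Villegas \cite{Vil}; see also \cite{Fis}]\label{ft:Vil}
Let $B\neq\{0\}$ be a Boolean $\sigma$-algebra without atoms. Let $h$ be a strictly increasing function from $B$ to a chain such that:
\begin{itemize}
\item[(i)] if $c\wedge(a\vee b)=0$, then $h(a)\le h(b)$ is equivalent to $h(a\vee c)\le h(b\vee c)$;
\item[(ii)] if $a_1\le a_2\le\cdots$ and $h(a_n)\le h(b)$ for all $n$, then $h(\sup_na_n)\le h(b)$.
\end{itemize}
Then there is a countably additive probability $\mu$ on $B$ such that $\mu(a)\le\mu(b)$ is equivalent to $h(a)\le h(b)$.
\end{ft}

\begin{lm}\label{lm:boole}
If $L$ is a Boolean algebra, then it has a gauge.
\end{lm}
\begin{proof}
Let $e$ be the supremum of the atoms. Then $L\cong[0,e]\times[0,1\setminus e]$, and the first factor has a gauge by Lemma \ref{lm:atomic}. So we may assume that $L\ne\{0\}$ has no atoms.

Put $h(a)=d_1[0,a]$. By Lemma \ref{lm:length}, $h$ is strictly increasing and $d_1[x,y]=h(y\setminus x)$. Property (S) gives (ii). For (i), first let $a,b,c$ be pairwise disjoint. Take $z=[a,a\vee b]$ and $z'=[0,a\vee c]$, so that
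\[z\wedge z'=[0,a],\qquad z\vee z'=[a,a\vee b\vee c].\]
By (Q), $h(b)\le h(a)$ implies $h(b\vee c)\le h(a\vee c)$, and likewise with strict inequalities. Exchanging $a$ and $b$, we get (i) in this case. In general, this case shows that both inequalities in (i) are equivalent to $h(a\setminus b)\le h(b\setminus a)$.

Fact \ref{ft:Vil} gives a strictly positive, countably additive probability $\mu$. Let $X$ be a nonempty chain. Choose $x_1\le x_2\le\cdots$ in $X$ with $\mu(x_n)\to\sup\mu(X)$, and put $s=\sup_nx_n$. For $x\in X$, one has $\mu(x\vee s)=\lim_n\mu(x\vee x_n)\le\mu(s)$, so $x\le s$. Thus $s=\sup X$ and $\mu(s)=\sup\mu(X)$. Infima are handled by taking complements. So $\mu$ is a gauge.
\end{proof}

For a complete Boolean algebra $Z$, write $L^\infty(Z)$ for the vector lattice of continuous real functions on its Stone space.

\begin{ft}\label{ft:dim}
Let $L$ be either a complete, complemented, modular lattice satisfying \eqref{eq:cont}, or an order interval of a Dedekind complete vector lattice. Then there are a subcomplete sublattice $Z\subset L$ which is a Boolean algebra, and a strictly increasing map $D:L\to L^\infty(Z)$, with the following properties. The map $D$ preserves suprema and infima of nonempty chains, and $D(x)+D(y)=D(x\wedge y)+D(x\vee y)$ for all $x,y$.
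\end{ft}

In the first case, $L$ is a possibly reducible continuous geometry in the sense of von Neumann, $Z$ is its center, and $D$ is Iwamura's dimension function (\cite{Iwa}, \cite[Kap.~V]{Mae}). In the second case we may assume $L=[0,e]$. Then $Z$ is the algebra of components of $e$, and $D$ comes from the usual isomorphism of the ideal generated by $e$ with $L^\infty(Z)$ \cite[\S363]{Fre}.

\begin{lm}\label{lm:compl}
If $L$ is complemented, or is an order interval of a Dedekind complete vector lattice, then it has a gauge.
\end{lm}
\begin{proof}
By Proposition \ref{pp:mod}, Fact \ref{ft:dim} applies. By Lemma \ref{lm:boole}, $Z$ has a gauge $\mu$, which we normalize to vanish at its least element. Then $\mu$ is a strictly positive, finite, countably additive measure. Integration against $\mu$ is a strictly positive, order continuous linear functional on $L^\infty(Z)$ \cite[\S\S363, 365]{Fre}. Hence $x\mapsto\int D(x)\,d\mu$ is a gauge on $L$.
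\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $L$ has a gauge, then so does $L^n$, and Propositions \ref{pp:metric} and \ref{pp:diag} give Condition \ref{it:super}. The implications from \ref{it:super} to \ref{it:all} and from \ref{it:all} to \ref{it:four} are immediate.

Assume Condition \ref{it:four}, and write $L=\prod_jL_j$ as in Definition \ref{df:standard}, omitting one-point factors. Each $L_j$ is isomorphic to a subcomplete sublattice of $L$. So it has a gauge by Lemmas \ref{lm:atomic}, \ref{lm:cube} and \ref{lm:compl}. Well-order the indices. Let $x^j$ (resp.\ $y^j$) have coordinate $1$ at the indices $i<j$ (resp.\ $i\le j$), and $0$ elsewhere. The intervals $[x^j,y^j]$ form a stack. By Corollary \ref{cor:long}, there are only countably many factors. Remark \ref{rk:sum} gives a gauge on $L$.
\end{proof}

\begin{cor}\label{cor:list}
The converse of Fact \ref{ft:Yu} holds in all finite powers of
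\begin{enumerate}
\item a finite lattice if and only if it is modular;
\item a complete Boolean algebra if and only if it carries a strictly positive, finite, countably additive measure;
\item the cube $[0,1]^\Lambda$ if and only if $\Lambda$ is countable.
\end{enumerate}
\end{cor}
\begin{proof}
For 1, use Proposition \ref{pp:mod} and the height function. In 2, these measures are the gauges vanishing at $0$, by the end of the proof of Lemma \ref{lm:boole}. For 3, use Remark \ref{rk:sum} and the stack in the proof of Theorem \ref{thm:main}.
\end{proof}

The next two examples show that the hypotheses of Theorem \ref{thm:main} are needed. First, the diagonal of $L^2$ cannot replace the sublattice in Condition \ref{it:four}.

\begin{eg}
The chain of ordinals $L=[0,\omega_1]$ is weakly atomic. It has no gauge, as it does not embed in $\R$. Order $L\times L^{\mathrm{op}}$ lexicographically and add a largest element. Let $F$ take this largest value on the diagonal, and put $F(x,y)=(x\wedge y,x\vee y)$ elsewhere.

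For $x<x'$, one has $F(x',y)>F(x,y)$ if $x<y$, and $F(x',y)<F(x,y)$ otherwise. Since $F$ is symmetric, it is quasisupermodular. A nonempty chain in $L^2$ contains its infimum. Suppose that its supremum $(x,y)$ is off the diagonal, say $x<y$, and consider its members $(x',y')$ with $y'>x$. If one of them has $x'<x$, then $F(x,y)>F(x',y')$. Otherwise, $F(x,y)$ is the infimum of their values. So $F$ is a matching function for $L$.
\end{eg}

Second, the word ``standard'' cannot be omitted.

\begin{eg}\label{eg:exotic}
We construct a complete distributive lattice $L$ that satisfies Condition \ref{it:super} but has no strictly increasing valuation at all.

Let $(U_i)_{i\in\Lambda}$ be uncountably many independent random variables, uniform on $[0,1]$. We work modulo null sets, so unions and suprema below are essential ones. Let $M_i$ be the complete lattice of $[0,1]$-valued random variables measurable with respect to $(U_j)_{j\ne i}$. Put $M=\prod_iM_i$. For $x\in M$ and rationals $0<s<t<1$, define the events
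\[A_{st}(x)=\bigcup_i\{x_i<s<U_i<t\},\qquad B_{st}(x)=\bigcup_i\{s<U_i<t<x_i\}.\]
The map $A_{st}$ is decreasing and turns nonempty infima into unions. The map $B_{st}$ is increasing and turns nonempty suprema into unions. Fix summable weights $w_{st}>0$ and put
\[\psi(x,y)=\sum_{s,t}w_{st}\,\P\big(A_{st}(x)\cap B_{st}(y)\big).\]

For $\alpha,\alpha',\beta,\beta'\in\{0,1\}$, one has
\[(\alpha\vee\alpha')(\beta\wedge\beta')+(\alpha\wedge\alpha')(\beta\vee\beta')\le\alpha\beta+\alpha'\beta'.\]
Applied to the indicators of $A_{st}(x),A_{st}(x'),B_{st}(y),B_{st}(y')$, this shows that $-\psi$ is supermodular on $M^2$.

Let $(x,y)$ be the supremum of a nonempty chain $X\subset M^2$. Then $A_{st}(x)\cap B_{st}(y)$ is the increasing union, over $(x',y')\in X$, of the events
\[A_{st}(x)\cap B_{st}(y')\subset A_{st}(x')\cap B_{st}(y').\]
Hence $\psi(\sup X)$ is at most the limit inferior of $\psi$ along $X$ directed upward. Exchanging the roles of $A_{st}$ and $B_{st}$ gives the same inequality for $\inf X$, with $X$ directed downward. These inequalities are preserved by finite sums. So $-\psi(x,x)$ is admissible on $M$, and $F(x,y):=-\psi(x,y)-\psi(y,x)$ is supermodular and admissible on $M^2$.

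Put $L=\{x\in M:\psi(x,x)=0\}$. It contains $0$, so it is a subcomplete sublattice of $M$ by Fact \ref{ft:Yu}. Let $x\ne y$ in $L$. After exchanging them if necessary, some event $\{x_i<s<t<y_i\}$ has positive probability. This event is independent of $U_i$, so $\psi(x,y)>0$. Thus $F$ is a supermodular matching function for $L$. Summing over the coordinates gives one for $L^n$. By Proposition \ref{pp:diag}, $L$ satisfies Condition \ref{it:super}.

Define $a^i,b^i\in M$ by $a^i_i=0$, $b^i_i=1$ and $a^i_j=b^i_j=U_i$ for $j\ne i$. They belong to $L$, because
\begin{gather*}
A_{st}(a^i)\subset\{U_i<t\},\qquad B_{st}(a^i)\subset\{U_i>t\},\\
A_{st}(b^i)\subset\{U_i<s\},\qquad B_{st}(b^i)\subset\{U_i>s\}.
\end{gather*}
Moreover, $a^i<b^i$, and $b^i\wedge b^j\le a^i\vee a^j$ for $i\ne j$.

Let $v$ be an increasing valuation on $L$. Together with $0$ and $1$, finitely many pairs $a^i,b^i$ generate a finite distributive lattice. In its representation by sets of join-irreducible elements, $v-v(0)$ is a nonnegative measure and the sets $b^i\setminus a^i$ are disjoint. Hence $\sum_i(v(b^i)-v(a^i))\le v(1)-v(0)$. As $\Lambda$ is uncountable, $v(a^i)=v(b^i)$ for some $i$.
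\end{eg}

\section{Best responses of quasisupermodular games}\label{sec:game}
We return to games. Let $N$ be a nonempty set of players, possibly infinite. Let the strategy set $S_i$ of each player be a complete lattice, and write $S_{-i}=\prod_{j\ne i}S_j$.

\begin{df}
An \emph{admissible game} is a family of chain-valued payoffs $f_i$ on $S_i\times S_{-i}$ with the single crossing property, such that every $f_i(\cdot,x_{-i})$ is admissible. It is \emph{supermodular} if moreover each $f_i$ is real, is supermodular in $x_i$ and has increasing differences. The \emph{best response} of player $i$ is $R_i(x_{-i})=\argmax f_i(\cdot,x_{-i})$.
\end{df}

Admissible games are exactly the quasisupermodular games covered by \cite[Theorem 6.8]{Yu}.

\begin{thm}\label{thm:game}
Assume that every $S_i$ has a gauge, with metric $\rho_i$. For a family of correspondences $R_i:S_{-i}\to2^{S_i}$, the following are equivalent.
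\begin{enumerate}
\item The $R_i$ are the best responses of an admissible game.
\item Every $R_i$ is a Zhou correspondence.
\item The $R_i$ are the best responses of an admissible supermodular game in which every $f_i(\cdot,x_{-i})$ is $1$-Lipschitz for $\rho_i$.
\end{enumerate}
\end{thm}
\begin{proof}
By Fact \ref{ft:Yu} and the monotonicity theorem of Milgrom and Shannon, 1 implies 2; this is shown in the proof of \cite[Theorem 6.8]{Yu}. Assume 2, and put
\[f_i(x_i,x_{-i})=-\min_{k\in R_i(x_{-i})}\rho_i(x_i,k).\]
By Propositions \ref{pp:diag} and \ref{pp:metric}, this is an admissible supermodular game with best responses $R_i$. The distance to a set is $1$-Lipschitz, so 3 holds. Clearly 3 implies 1.
\end{proof}

\begin{rk}
The proof of \cite[Theorem 6.13]{Yu} shows that the games with transfer upper continuous payoffs considered there also satisfy 2. So on compact sublattices of Euclidean spaces, each game covered by either theorem of Yu has the best responses, and hence the Nash equilibria, of a supermodular game whose payoffs are continuous in the player's own strategy.
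\end{rk}

\begin{thm}\label{thm:game2}
Let $L$ be a standard lattice. Then $L$ has a gauge if and only if, whenever the $S_i$ are finite powers of $L$, every family of Zhou correspondences $R_i:S_{-i}\to2^{S_i}$ is the family of best responses of an admissible game.
\end{thm}
\begin{proof}
The ``only if'' part follows from Remark \ref{rk:sum} and Theorem \ref{thm:game}. Conversely, take $S_i=L^4$, and let $R_i$ be constant with value $\{(x,y,x,y):x,y\in L\}$. Then this sublattice is attainable, and Theorem \ref{thm:main} gives a gauge.
\end{proof}

\begin{eg}
Let $L$ be the lattice of increasing functions $[0,1]\to[0,1]$ with the pointwise order, such as monotone strategies of a player with a private type. The intervals $[1_{(t,1]},1_{[t,1]}]$ form an uncountable stack. By Corollary \ref{cor:long}, the constant correspondence in the last proof is not a best response of any admissible game. If we identify functions that agree almost everywhere, then the integral is a gauge, and every Zhou correspondence occurs.
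\end{eg}

Without gauges, quasisupermodular games can have best responses that supermodular games cannot, even when the strategy sets are finite.

\begin{eg}\label{eg:eleven}
Let $L$ be the poset with eleven elements whose order is generated by
\[0<q<a<m<b<n<1,\quad q<r<m,\quad r<p<n,\quad 0<s<p,\quad s<c<1.\]
It is a lattice. Its sixteen incomparable pairs $\{x,y\}$ are listed below.
\[
\begin{array}{c|ccccccc}
x&a&p&p&s&s&c&c\\
y&r&a&m,b&q,r&a,m,b&q,a,r,m,b&p,n\\\hline
x\wedge y&q&q&r&0&0&0&s\\
x\vee y&m&n&n&p&n&1&1
\end{array}
\]
Let $K=\{0,a,b,c,1\}$. Put $f=0$ on $K$, $f=-1$ on $\{q,m,s,n\}$, $f(r)=-2$ and $f(p)=-3$. The supermodular inequality holds for every pair except $\{q,s\}$. For that pair, $f(q)$ and $f(s)$ are both less than $f(q\wedge s)$. So $f$ is quasisupermodular, and $\argmax f=K$.

Let $g\le0$ be a supermodular function on $L$ vanishing on $K$. The pairs $\{q,s\}$, $\{p,b\}$, $\{r,a\}$ and $\{n,c\}$ give
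\[g(q)+g(s)\le g(p)\le g(r)+g(n)\le g(q)+g(m)+g(s).\]
Hence $g(m)=0$, and $K$ is not the set of maximizers of any supermodular function. Thus an admissible game in which one player has payoff $f$ does not share its best responses with any supermodular game on the same lattices.
\end{eg}

\end{document}
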